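\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfe}{\mathbf{e}}

\begin{document}
\title{A short proof of the structure theorem for confusion graphs in zero-error function computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice holds $X$, Bob holds a correlated $Y$, and Bob must evaluate $f(X,Y)$ without error on each of $m$ independent instances. The cost of Alice's message is governed by the $m$-instance confusion graph $G^{(m)}$. Meng and Ramamoorthy characterized when these graphs are the strong powers $G^{\boxtimes m}$, and when they are the OR powers $G^{\lor m}$, of the single-instance graph $G$. Their theorem assumes that every source symbol has positive probability and that $G$ is neither edgeless nor complete. Its proof treats two inclusions and four implications separately. We replace them by one short argument. Each of the three edge sets consists of the words over some alphabet that contain an edge of $G$ as a letter, and for $m\ge2$ these words determine the alphabet. We also give a short, computer-free verification of their example in which a single-instance quantum advantage over fixed length classical codes vanishes asymptotically.
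\end{abstract}

\section{Introduction}

A receiver often needs only a function of remote data, and already has some related data of its own. In the basic model of this situation, Alice sees a source $X$ and Bob sees side information $Y$. Alice sends one message, from which Bob has to find $f(X,Y)$. If no error is allowed, the constraints on her message are recorded by a graph whose edges join the inputs that she must keep apart.

Coding several instances together can lower the cost per instance, so one wants to know how the graph for $m$ instances is related to the graph for one. Meng and Ramamoorthy \cite{MR} showed that it lies between the strong power and the OR power. Their main structural result \cite[Theorem 1]{MR} says exactly when each extreme occurs. The purpose of this paper is to give a simpler proof of that result.

\subsection{Problem Formulation}

Let $p_{XY}$ be a p.m.f.\ on a product $\calX\times\calY$ of discrete alphabets, and let $f$ be a function on $\calX\times\calY$. We write $[m]=\{1,\dots,m\}$.

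\begin{definition}\label{def:conf}
{\it $f$-confusion graph.} A symbol $y\in\calY$ is \emph{shared} by the pair $(x,x')\in\calX^2$ if $p_{XY}(x,y)\,p_{XY}(x',y)>0$. It \emph{separates} the pair if it is shared and $f(x,y)\ne f(x',y)$. The graph $G^{(m)}$ has vertex set $\calX^m$. Blocks $\bfx,\bfx'$ are adjacent if there is a $\bfy\in\calY^m$ such that $y_i$ is shared by $(x_i,x_i')$ for every $i\in[m]$, and $y_j$ separates $(x_j,x_j')$ for some $j\in[m]$. We put $G=G^{(1)}$.
\end{definition}

\begin{definition}\label{def:prod}
{\it Strong and OR powers.} The graphs $G^{\boxtimes m}$ and $G^{\lor m}$ also have vertex set $\calX^m$. Two distinct blocks are adjacent in $G^{\boxtimes m}$ if their entries are equal or adjacent in every coordinate. They are adjacent in $G^{\lor m}$ if their entries are adjacent in some coordinate.
\end{definition}

\begin{example}\label{ex:path}
Let $\calX=\{0,1,2\}$ and $f(x,y)=x\bmod 2$. In one problem $Y$ is constant. In another, $Y$ is one of the sets $\{0,1\}$ and $\{1,2\}$, and $p_{XY}(x,y)>0$ exactly when $x\in y$. In both problems $G$ is the path $0-1-2$. However, the blocks $(0,0)$ and $(1,2)$ are adjacent in $G^{(2)}$ only in the first. The edge in their first coordinate reveals whether the pair in their second coordinate has a shared symbol.
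\end{example}

\subsection{Related work}

Confusion graphs for zero-error coding with side information go back to Witsenhausen \cite{Wit}. The strong and OR powers correspond to the restricted and unrestricted inputs of Alon and Orlitsky \cite{AO}. The graph of a general function is used by Orlitsky and Roche \cite{OR}.

The only earlier proof of the full characterization that we know is the one in \cite{MR}. It first establishes the two inclusions $G^{\boxtimes m}\subseteq G^{(m)}\subseteq G^{\lor m}$ and then proves four implications. Its two necessity arguments place an edge next to a non-adjacent pair, as in Example~\ref{ex:path}. We keep this test.

Two other works are close to our argument. Charpenay, Le Treust and Roumy \cite{CLR} obtain OR products when every pair of source symbols has a shared symbol, which gives the sufficiency in part (b) of Theorem~\ref{thm:main}. Malak, Kumar and Deylam Salehi \cite[Eq.~(30)]{MKD} express block adjacency as compatibility in every coordinate together with disagreement in some coordinate. They work in a broadcast model where the side information is a part of the source. The middle identity in \eqref{eq:three} below is the counterpart of their formula for an arbitrary joint p.m.f.

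\subsection{Contributions and Organization}

Our main contribution is a proof of \cite[Theorem 1]{MR} that treats $G^{\boxtimes m}$, $G^{(m)}$ and $G^{\lor m}$ as three values of a single map. The map is injective when $m\ge 2$ and $G$ has an edge, so both equivalences follow together. The proof in \cite{MR} is also elementary, but it consists of six separate arguments. Three of them build a sequence $\bfy$, and one of these sorts the coordinates into three classes. Here $\bfy$ is built once, and no inclusion between the three graphs has to be proved beforehand.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:structure} contains the proof, which uses only the definitions. It also merges the two constructions of \cite[Theorem 2]{MR} into one. Section~\ref{sec:advantage}, which is not needed for the main theorem, shortens the analysis of the line graph example of \cite{MR} by means of known coloring arguments. Section~\ref{sec:conclusion} concludes.

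\section{Preliminaries}\label{sec:prelim}

Graphs are simple and undirected. We regard the edge set $E(F)$ of a graph $F$ as a symmetric set of ordered pairs. For graphs on the same vertex set, $F\subseteq F'$ means $E(F)\subseteq E(F')$. We use three subsets of $\calX^2$:
\[
E=E(G),\qquad \Delta=\{(x,x):x\in\calX\},\qquad
S=\{(x,x'):\text{some $y$ is shared by }(x,x')\}.
\]
A pair of blocks $(\bfx,\bfx')$ is identified with the word $t_1t_2\cdots t_m$ whose letters are $t_i=(x_i,x_i')\in\calX^2$.

\section{Structure of the $f$-confusion graph}\label{sec:structure}

We make the same standing assumption as \cite{MR}.

\begin{assumption}\label{as:pos}
Every $x\in\calX$ has positive probability.
\end{assumption}

Thus $E\cup\Delta\subseteq S$. Following \cite{MR}, we distinguish two reasons why distinct symbols $x,x'$ can be non-adjacent in $G$.
\begin{itemize}
\item $C1$: They share no symbol. These pairs form the set $\calX^2\setminus S$.
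\item $C2$: They share a symbol, but $f(x,y)=f(x',y)$ for every shared $y$. These pairs form the set $S\setminus(E\cup\Delta)$.
\end{itemize}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:pos} holds and that $G$ has an edge. Fix any $m\ge2$.
\begin{enumerate}[label=(\alph*)]
\item $G^{(m)}=G^{\boxtimes m}$ if and only if every non-adjacent pair of distinct symbols satisfies $C1$.
\item $G^{(m)}=G^{\lor m}$ if and only if every non-adjacent pair of distinct symbols satisfies $C2$.
\end{enumerate}
\end{theorem}

The conditions do not involve $m$, and all three graphs equal $G$ when $m=1$. Each condition is therefore also equivalent to the corresponding equality holding for all $m\ge1$. That is the statement of \cite[Theorem 1]{MR}.

\begin{proof}
For $E\subseteq T\subseteq\calX^2$, let $W_m(T)$ be the set of words of length $m$ that have all their letters in $T$ and at least one letter in $E$. Then
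\begin{equation}\label{eq:three}
E(G^{\boxtimes m})=W_m(E\cup\Delta),\qquad
E(G^{(m)})=W_m(S),\qquad
E(G^{\lor m})=W_m(\calX^2).
\end{equation}
The outer identities restate Definition~\ref{def:prod}. The middle one holds because the entries of $\bfy$ in Definition~\ref{def:conf} can be chosen independently of one another: a shared $y_i$ exists exactly when $t_i\in S$, and a separating $y_j$ exists exactly when $t_j\in E$.

The set $W_m(T)$ determines $T$. Indeed, fix $e\in E$. Since $m\ge2$,
\[
T=\{t\in\calX^2:\ \underbrace{e\cdots e}_{m-1}\,t\in W_m(T)\}.
\]
Hence $G^{(m)}=G^{\boxtimes m}$ if and only if $S=E\cup\Delta$, that is, no pair satisfies $C2$. Likewise, $G^{(m)}=G^{\lor m}$ if and only if $S=\calX^2$, that is, no pair satisfies $C1$.
\end{proof}

\begin{remark}
The identities \eqref{eq:three} hold for every $m\ge1$, and $W_m(T)$ grows with $T$. Under Assumption~\ref{as:pos} we therefore recover the inclusions
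\begin{equation}\label{eq:sandwich}
G^{\boxtimes m}\subseteq G^{(m)}\subseteq G^{\lor m}.
\end{equation}
If $\calX$ is finite, counting words shows that $G^{(m)}$ has exactly $\frac12\big(|S|^m-(|S|-|E|)^m\big)$ unordered edges.
\end{remark}

By \eqref{eq:three}, the graphs $G^{(m)}$ depend on the problem only through $E$ and $S$. On a finite alphabet, every admissible choice of these two sets occurs.

\begin{theorem}\label{thm:realize}
Let $G$ be a graph on a finite nonempty set $\calX$, with edge set $E$. Let $T$ be a symmetric set with $E\cup\Delta\subseteq T\subseteq\calX^2$. There are a p.m.f.\ satisfying Assumption~\ref{as:pos} and a $\{0,1\}$-valued function whose confusion graph is $G$ and for which $E(G^{(m)})=W_m(T)$ for all $m\ge1$.
\end{theorem}

\begin{proof}
Take $\calY=T$, and let $p_{XY}$ be uniform on the pairs $(x,(u,v))$ with $(u,v)\in T$ and $x\in\{u,v\}$. Assumption~\ref{as:pos} holds because $\Delta\subseteq T$. Set $f(x,(u,v))=1$ if $(u,v)\in E$ and $x=u$, and set $f=0$ otherwise. Distinct $x,x'$ can share only the symbols $(x,x')$ and $(x',x)$. These belong to $\calY$ exactly when $(x,x')\in T$, and they separate the pair exactly when $(x,x')\in E$. So the confusion graph is $G$ and $S=T$. Now apply \eqref{eq:three}.
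\end{proof}

The choices $T=E\cup\Delta$ and $T=\calX^2$ give the two parts of \cite[Theorem 2]{MR}.

\section{Analyzing a quantum advantage that vanishes over multiple instances}\label{sec:advantage}

For a finite graph $F$, let $\chi(F)$ be its chromatic number. Let $\xi(\overline F)$ be the least $d$ for which the vertices can be given unit vectors in $\mathbb{C}^d$ so that vertices adjacent in $F$ get orthogonal vectors. Over $m$ instances, the optimal rate is $\frac1m\log_2\chi(G^{(m)})$ for fixed length classical codes and $\frac1m\log_2\xi(\overline{G^{(m)}})$ for fixed length quantum codes \cite{Wit,MR}. We use these two facts only to interpret Theorem~\ref{thm:line}.

\begin{definition}
{\it The graphs $G_{13}$ and $H$.} The vertices of the Yu--Oh graph $G_{13}$ \cite{YO} are the nonzero vectors in $\{0,\pm1\}^3$, taken up to sign. Orthogonal vectors are adjacent. An \emph{arc} is an ordered pair of adjacent vertices. The graph $H$ has the arcs of $G_{13}$ as its vertices, and it joins each arc $(u,v)$ to every arc $(v,w)$, including $(v,u)$.
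\end{definition}

The following separation is due to \cite{MR}. Their proof analyzes the possible arc colorings and finds the fractional chromatic number of $H$ by computer.

\begin{theorem}\label{thm:line}
We have $\chi(H)=4$. For every problem that satisfies Assumption~\ref{as:pos} and has confusion graph $H$, and every $m\ge1$,
\[
\xi(\overline{H^{(m)}})=3^m\qquad\text{and}\qquad 3^m\le\chi(H^{(m)})\le 4m\,3^m .
\]
Thus the single-instance fixed length rates are $2$ (classical) and $\log_2 3$ (quantum), while both asymptotic rates are $\log_2 3$.
\end{theorem}

\begin{proof}
{\it Step 1: $\chi(G_{13})=4$.} The nine vertices with a zero entry induce four triangles. One is formed by the standard basis vectors $\bfe_1,\bfe_2,\bfe_3$. The others are $\{\bfe_i,\bfe_j+\bfe_k,\bfe_j-\bfe_k\}$ with $\{i,j,k\}=[3]$, one attached at each $\bfe_i$. Three colors suffice for these nine vertices. The four diagonal vectors $(1,\pm1,\pm1)$ are pairwise non-adjacent, so they can all take a fourth color. Each of them has three neighbors, so $G_{13}$ has $24$ edges and $H$ has $48$ vertices.

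In a $3$-coloring, each color class would meet every triangle. The class of $\bfe_1$ avoids $\bfe_2$ and $\bfe_3$, so it would contain $(1,a,0)$ and $(1,0,b)$ for some signs $a,b$. The only diagonal vector adjacent to neither is $(1,a,b)$. By symmetry of the coordinates, each of the three classes would contain at most one of the four diagonal vectors, which is impossible.

{\it Step 2: $\chi(H)=4$.} The map $(u,v)\mapsto u$ sends adjacent vertices of $H$ to adjacent vertices of $G_{13}$, so $\chi(H)\le4$. Suppose that $H$ has a $3$-coloring, and let $O(v)\subseteq[3]$ be the set of colors on the arcs leaving $v$. The color of an arc $(u,v)$ lies in $O(u)\setminus O(v)$, and that of $(v,u)$ lies in $O(v)\setminus O(u)$. Hence adjacent vertices of $G_{13}$ have incomparable sets. The subsets of $[3]$ split into three chains:
\[
\emptyset\subset\{1\}\subset\{1,2\}\subset\{1,2,3\},\qquad
\{2\}\subset\{2,3\},\qquad \{3\}\subset\{1,3\}.
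\]
Coloring $v$ by the chain that contains $O(v)$ contradicts Step 1.

{\it Step 3: the lower bounds and the quantum code.} The arcs $(\bfe_1,\bfe_2)$, $(\bfe_2,\bfe_3)$, $(\bfe_3,\bfe_1)$ form a triangle in $H$. By \eqref{eq:sandwich}, $H^{(m)}$ contains a clique of size $3^m$, so both $\chi(H^{(m)})$ and $\xi(\overline{H^{(m)}})$ are at least $3^m$. Give the block $((u_1,v_1),\dots,(u_m,v_m))$ the normalization of $u_1\otimes\cdots\otimes u_m\in\mathbb{C}^{3^m}$. Adjacent blocks are adjacent in some coordinate, so their vectors are orthogonal. Hence $\xi(\overline{H^{(m)}})=3^m$.

{\it Step 4: the classical code.} Fix a $4$-coloring of $G_{13}$. For each set $U$ of two colors, let $I_U$ consist of the arcs that go from a color in $U$ to a color outside $U$. These six sets are independent in $H$, and every arc lies in exactly two of them. Choose $U_1,\dots,U_m$ independently and uniformly. The set $I_{U_1}\times\cdots\times I_{U_m}$ is independent in $H^{\lor m}$, hence in $H^{(m)}$, and it contains a given block with probability $3^{-m}$. After $N=4m\,3^m$ independent draws of such a set, the expected number of uncovered blocks is
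\[
48^m(1-3^{-m})^N\le 48^m\exp(-4m)<1 .
\]
So some $N$ independent sets cover all blocks, and $\chi(H^{(m)})\le N$.
\end{proof}

\begin{remark}
The tools in this proof are known. The value $\chi(G_{13})=4$ appears in \cite{MaR}, and the count of diagonal vectors is the argument of Yu and Oh \cite{YO}. Step 2 is a special case of the arc coloring theorem of Harner and Entringer \cite{HE} and Poljak and R\"odl \cite{PR}; see also \cite[Theorem 3.2]{CH}. Directed cuts are the usual way to bound the fractional chromatic number of shift graphs; see \cite[Section 3]{ST}. Covering a power by random product sets is a standard method; see \cite{MP}.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

The $m$-instance confusion graph is determined by the edges of $G$ and by the set $S$ of pairs that share a side information symbol. When $G$ has an edge and $m\ge2$, it determines $S$ in return. Under Assumption~\ref{as:pos}, the strong power and the OR power correspond to the smallest and the largest possible $S$, and this is the characterization of Meng and Ramamoorthy. Theorem~\ref{thm:realize} shows that on a finite alphabet every intermediate symmetric set also occurs. It would be interesting to know how the classical and quantum rates change as pairs are added to $S$.

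\end{document}
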